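\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}[2]{\overset{(#1)}{#2}}

\title{Variance-Based Generalization under Adaptivity:\\ A Leave-One-Block-Out Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who chooses each query after seeing the answers to earlier ones can quickly overfit a sample. Shenfeld and Ligett showed that adding Gaussian noise to the empirical means prevents this at a sample size governed by the variance of the queries, even when the queries are unbounded and sub-Gaussian. Their proof passes through posterior distributions, a new stability notion, and a calculus of function-valued divergences.

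We give an elementary proof of about one page. For $k$ queries, we divide the sample, in the analysis only, into about $\sqrt{k}$ blocks. The noise hides the contribution of any one block. One application of the Cauchy--Schwarz inequality then shows that each block concentrates almost as fresh data would, and a union bound finishes the proof. A second short argument shows that the original noise level also suffices when the range dominates the sample size, a regime that the original statement includes but its proof does not cover.
\end{abstract}

\section{Introduction}

Concentration inequalities describe a query that was fixed before the sample was drawn. When a sample is reused, later queries depend on it through earlier answers, and these inequalities no longer apply. \citet{DFHPRR15a} and \citet{BNSSSU16} used differential privacy to show that noisy empirical means remain accurate for $k$ adaptive queries on a sample whose size grows like $\sqrt{k}$. That analysis pays for the squared range of the queries. \citet{SL23} showed that one can pay for the variance instead, and this is the result that we reprove.

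\begin{theorem}[Informal version of the main theorems of \citealp{SL23}]\label{thm:informal}
At a suitable noise level, empirical means perturbed by Gaussian noise answer $k$ adaptively chosen queries to within $\epsilon$, with probability at least $1-\delta$, in both of the following cases:
\begin{itemize}
\item the queries have range at most $\Delta$ and variance at most $\sigma^2$, and the sample has size\\ $n=\Omega\big(\max\big\{\frac{\Delta}{\epsilon},\frac{\sigma^2}{\epsilon^2}\big\}\sqrt{k}\ln\frac{8k}{\delta}\big)$ (Theorem~\ref{thm:bounded});
\item the queries are $\sigma^2$-sub-Gaussian, and the sample has size $n=\Omega\big(\frac{\sigma^2}{\epsilon^2}\sqrt{k}\ln\frac{8k}{\delta}\big)$, with $n\ge\sqrt{k}$ (Theorem~\ref{thm:subgaussian}).
\end{itemize}
\end{theorem}

The formal versions use the original noise level $\eta=\Theta\big(\sigma\sqrt{\sqrt{k}/n}\big)$. The logarithm follows the exact versions of the original theorems, whose additional assumption $k\ge 2n$ we do not need. The condition $n\ge\sqrt{k}$ is automatic when $\epsilon=O(\sigma)$. The original proof uses it too, and the claim is false without it. Appendix~\ref{apd:compare} compares the statements in detail.

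The idea is as follows. Divide the sample into $\sqrt{k}$ blocks. On fresh data, a block would contribute at most about $\epsilon/\sqrt{k}$ to the error of each empirical mean. As long as it does so, its contributions to all $k$ responses form a vector of Euclidean length about $\epsilon$, which noise of magnitude nearly $\epsilon$ hides. As long as the block is hidden, the analyst cannot aim a query at it, so it continues to behave like fresh data. Lemma~\ref{lem:block} breaks this circle by looking at the first query on which the block misbehaves.

The original proof, the only earlier one that we know of, builds on the posterior-based analysis of \citet{JLNRSS20}. It bounds the $\chi^2$ divergence between the prior and the posterior of one sample element. To do so, it introduces pairwise concentration, proves composition and convexity theorems for function-valued analogues of the R\'enyi and max divergences, and converts between them by the method of mixtures. Our proof needs none of these steps and uses no result on adaptive data analysis or privacy. Theorem~\ref{thm:informal} is proved in full in Sections~\ref{sec:block} and~\ref{sec:guarantees}. Appendix~\ref{apd:range} is needed only to keep the noise at the original level when $\Delta\epsilon>\sigma^2$.

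\paragraph{Related work}
The closest argument is that of \citet{RCS25}, who simplify the analysis of concentrated queries by \citet{BF16}. They compare a noise-addition mechanism with an oracle that ignores the sample, through a hybrid that stops using the sample at the first atypical query. Our Lemma~\ref{lem:block}, with the whole sample as the block, is a Gaussian version of their argument. They allow correlated data and support a number of queries that is only linear in $n$. Our contribution is to run the comparison on one block at a time, while the rest of the sample continues to answer. For independent data this gives the quadratic number of queries.

Blocks, and stability under the replacement of a whole block, are central to the work of \citet{FS17}, who also give a short high-probability argument for well-concentrated estimators. Their mechanism actually splits the sample and releases a private median of the block means. \citet{FS18} use leave-one-out stability to bound the expected error of variance-calibrated noise, and \citet{Blanc23} uses leave-many-out stability to analyze subsampling.

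Transferring a rare event from an experiment in which the data and the queries are independent is the principle behind max-information \citep{DFHPRR15b}. Our second-moment calculation and Cauchy--Schwarz step are the order-two cases of standard facts about R\'enyi divergence \citep{BS16,Mironov17}. Appendix~\ref{apd:range} bounds products over a few sample elements, as does the moment method of \citet{DFHPRR15a}, and its use of a product structure to obtain high probability is in the spirit of the direct product argument of \citet{Blanc23}.

\section{Preliminaries}

\subsection{Setting}
A sample $S=(X_1,\dots,X_n)$ is drawn iid from a distribution $D$ on a domain $\cX$. A \emph{linear query} is a function $q:\cX\to\R$, with empirical value $q(S)\coloneqq\frac1n\sum_j q(X_j)$ and true value $q(D)\coloneqq\E_{X\sim D}[q(X)]$. In each round $i\in[k]$, an \emph{analyst} uses the responses $r_1,\dots,r_{i-1}$ to choose a query $q_i$ from a family $\cQ$, and a \emph{mechanism} that holds $S$ returns a response $r_i\in\R$. The \emph{view} is $V=(r_1,\dots,r_k)$. All maps are assumed to be jointly measurable.

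We make two assumptions without loss of generality. First, the analyst is deterministic, since we may condition on her coins. Second, every query is \emph{centered}, meaning $q(D)=0$. Indeed, subtracting $q_i(D)$ from both $q_i$ and $r_i$ does not change the error, and the analyst, who is allowed to know $D$, can add it back.

\subsection{Notation}
We write $D[g]\coloneqq\E_{X\sim D}[g(X)]$. If $g$ is random, it is held fixed in this expectation. For $B\subseteq[n]$ with complement $\bar B$, the \emph{contribution} of $B$ to $q$ is
\[
q^B(S)\coloneqq\frac1n\sum_{j\in B}q(X_j),
\]
so that $q(S)=q^B(S)+q^{\bar B}(S)$.

\subsection{Definitions}

\begin{definition}[Distribution accuracy]
A mechanism is \emph{$(\epsilon,\delta)$-distribution accurate} for $\cQ$ if $\Pr[\max_i|r_i-q_i(D)|>\epsilon]\le\delta$ for every analyst who issues $k$ queries from $\cQ$.
\end{definition}

\begin{definition}[Bounded and sub-Gaussian queries]
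A centered query $q$ is \emph{$\Delta$-bounded} if $|q(x)-q(y)|\le\Delta$ for all $x,y\in\cX$, which implies $|q|\le\Delta$. It is \emph{$\sigma^2$-sub-Gaussian} if $D[e^{\lambda q}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. Its \emph{variance} is $D[q^2]$.
\end{definition}

\begin{definition}[Gaussian mechanism]
The \emph{Gaussian mechanism} with noise parameter $\eta>0$ responds with $r_i=q_i(S)+\eta Z_i$, where $Z_1,\dots,Z_k$ are standard Gaussians, independent of each other and of $S$.
\end{definition}

\section{Analyzing overfitting one block at a time}\label{sec:block}

In this section we show that the empirical values of queries issued to the Gaussian mechanism are concentrated. Adaptivity is handled entirely by the following lemma.

\begin{lemma}[Leave one block out]\label{lem:block}
Let $B\subseteq[n]$ and $a,\beta>0$, and suppose that $\Pr[|q^B(S)|>a]\le\beta$ for every fixed $q\in\cQ$. Then the queries that any analyst issues to the Gaussian mechanism satisfy
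\[
\Pr\Big[\max_{i\in[k]}|q_i^B(S)|>a\Big]\le\sqrt{k\beta}\,\exp\Big(\frac{ka^2}{2\eta^2}\Big).
\]
\end{lemma}

\begin{proof}
Write $u_i\coloneqq q_i^B(S)$, and let $E$ be the set of pairs $(S,V)$ for which $|u_i|>a$ for some $i$. We let the same analyst interact with three mechanisms:
\begin{align*}
\text{real:}\qquad & r_i=q_i^{\bar B}(S)+u_i+\eta Z_i,\\
\text{censored:}\qquad & r_i=q_i^{\bar B}(S)+u_i\one[|u_i|\le a]+\eta Z_i,\\
\text{leave-out:}\qquad & r_i=q_i^{\bar B}(S)+\eta Z_i.
\end{align*}
Denote the resulting distributions of $(S,V)$ by $P$, $P_1$ and $P_0$, respectively, and expectation under $P_0$ by $\E_0$.

When run with the same sample and noise, the real and censored mechanisms receive the same queries up to and including the first one with $|u_i|>a$. Hence $P(E)=P_1(E)$.

Under $P_0$ the queries are independent of $(X_j)_{j\in B}$. Hence $P_0(E)\le k\beta$ by a union bound.

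Given $S$ and $r_1,\dots,r_{i-1}$, the response $r_i$ is Gaussian with variance $\eta^2$ under both $P_1$ and $P_0$. The two means differ by $\eta w_i$, where $w_i\coloneqq u_i\one[|u_i|\le a]/\eta$. In terms of the noise $Z_i$ of the leave-out mechanism, the density of $P_1$ with respect to $P_0$ is therefore
\[
W=\prod_{i=1}^k e^{w_iZ_i-w_i^2/2}.
\]
Since $w_i$ is determined by $S,Z_1,\dots,Z_{i-1}$, we have
\[
\E_0\big[e^{2w_iZ_i-w_i^2}\,\big|\,S,Z_1,\dots,Z_{i-1}\big]=e^{w_i^2}\le e^{a^2/\eta^2}.
\]
Applying this for $i=k,\dots,1$ gives $\E_0[W^2]\le e^{ka^2/\eta^2}$. By the Cauchy--Schwarz inequality,
\[
P(E)=P_1(E)=\E_0[\one_E W]\le\sqrt{P_0(E)\,\E_0[W^2]}\le\sqrt{k\beta}\,e^{ka^2/(2\eta^2)}.\qedhere
\]
\end{proof}

Summing over blocks shows that the empirical values behave like means of $m$ fresh elements, for any block size $m$ that the noise can hide.

\begin{theorem}[Effective sample size]\label{thm:effective}
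Let $\sigma,L>0$ and $\Delta\ge0$, and suppose that every $q\in\cQ$ satisfies
\begin{equation}\label{eq:mgf}
D[e^{\lambda q}]\le e^{\lambda^2\sigma^2}\qquad\text{whenever }|\lambda|\Delta\le1.
\end{equation}
If a real number $m\in[1,n]$ satisfies $8km\sigma^2\le n^2\eta^2$ and $4\Delta^2L\le m\sigma^2$, then the queries that any analyst issues to the Gaussian mechanism satisfy
\[
\Pr\Big[\max_{i\in[k]}|q_i(S)|>8\sigma\sqrt{L/m}\Big]\le\frac{3n\sqrt{k}}{m}\,e^{-L}.
\]
\end{theorem}

\begin{proof}
Partition $[n]$ into $b=\lceil n/h\rceil$ blocks of size at most $h\coloneqq\lfloor m\rfloor$. Then $b\le\frac{n+h-1}{h}\le\frac nm\cdot\frac{(h+1)+(h-1)}{h}=\frac{2n}{m}$.

Set $a\coloneqq4\sigma\sqrt{mL}/n$ and $\lambda\coloneqq\frac2\sigma\sqrt{L/m}$. The two assumptions on $m$ say that $ka^2/(2\eta^2)\le L$ and $\lambda\Delta\le1$. For a block $B$ and a fixed query $q$, Markov's inequality applied to $e^{\pm\lambda nq^B(S)}$ gives
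\[
\Pr[|q^B(S)|>a]\le2e^{m\lambda^2\sigma^2-\lambda na}=2e^{-4L}.
\]
By Lemma~\ref{lem:block}, $\Pr[\max_i|q_i^B(S)|>a]\le\sqrt{2k}\,e^{-L}$. Thus, except with probability $b\sqrt{2k}\,e^{-L}$, every block contributes at most $a$ in absolute value to every query. In that case $|q_i(S)|\le ba\le8\sigma\sqrt{L/m}$ for all $i$.
\end{proof}

\section{Generalization guarantees for the Gaussian mechanism}\label{sec:guarantees}

It remains to choose parameters. Throughout this section $\sigma,\epsilon>0$, $\delta\in(0,1)$, $c\ge3$ is an arbitrary constant, and
\[
\eta\coloneqq c\,\sigma\sqrt{\frac{\sqrt k}{n}},\qquad C\coloneqq(8+2c)^2,\qquad L\coloneqq\ln\frac{8k}{\delta}.
\]
This includes the choices $c=122^{1/4}$ and $c=244^{1/4}$ of \citet{SL23}.

\begin{theorem}[Bounded queries]\label{thm:bounded}
If $n\ge C\max\big\{\frac{\Delta}{\epsilon},\frac{\sigma^2}{\epsilon^2}\big\}\sqrt k\,L$, then the Gaussian mechanism with noise parameter $\eta$ is $(\epsilon,\delta)$-distribution accurate for $\Delta$-bounded linear queries with variance at most $\sigma^2$.
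\end{theorem}

\begin{theorem}[Sub-Gaussian queries]\label{thm:subgaussian}
If $n\ge C\frac{\sigma^2}{\epsilon^2}\sqrt k\,L$ and $n\ge\sqrt k$, then the Gaussian mechanism with noise parameter $\eta$ is $(\epsilon,\delta)$-distribution accurate for $\sigma^2$-sub-Gaussian linear queries.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:bounded} and~\ref{thm:subgaussian}]
Set $m\coloneqq n/\sqrt k$. Then $\eta=c\sigma/\sqrt m$ and $n^2\eta^2=c^2km\sigma^2\ge8km\sigma^2$, and both theorems assume $\sigma\sqrt{L/m}\le\epsilon/\sqrt C$. Except with probability $2ke^{-L}=\delta/4$, all noise terms satisfy $|\eta Z_i|\le\eta\sqrt{2L}\le2c\epsilon/\sqrt C$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\Pr\Big[\max_{i\in[k]}|q_i(S)|>8\epsilon/\sqrt C\Big]\le6ke^{-L}=\frac{3\delta}{4}.
\end{equation}

\textbf{Case 1: sub-Gaussian queries.} Condition~\eqref{eq:mgf} holds with $\Delta=0$, and $m\ge1$. Theorem~\ref{thm:effective} gives~\eqref{eq:goal}.

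\textbf{Case 2: bounded queries with $\Delta\epsilon\le\sigma^2$.} Condition~\eqref{eq:mgf} follows from $e^u\le1+u+u^2$ for $|u|\le1$, and $m\sigma^2\ge CL\sigma^4/\epsilon^2\ge4\Delta^2L$. If $m\ge1$, Theorem~\ref{thm:effective} gives~\eqref{eq:goal}. If $m<1$, then $|q_i(S)|\le\Delta\le\sigma\le\epsilon/\sqrt C$ always.

\textbf{Case 3: bounded queries with $\Delta\epsilon>\sigma^2$.} Theorem~\ref{thm:range} gives~\eqref{eq:goal}, since $5\sigma\sqrt{L/m}+3\Delta L/m\le5\epsilon/\sqrt C+3\epsilon/C\le8\epsilon/\sqrt C$.
\end{proof}

Cases 1 and 2 alone prove Theorem~\ref{thm:informal}. Indeed, $\max\{\sigma^2,\Delta\epsilon\}$ is also an upper bound on the variance. Using it in place of $\sigma^2$ leaves the required sample size unchanged and puts us in Case 2. Case 3 adds only that the noise need not be increased in this way.

\section{Discussion}

Lemma~\ref{lem:block} uses only the independence of a block from the rest of the sample and a non-adaptive tail bound for that block. In particular, Theorem~\ref{thm:effective} covers sub-exponential queries, which is all that~\eqref{eq:mgf} asks for. Sub-Gaussian queries with different known scales $\sigma_i$ are covered by applying Theorem~\ref{thm:subgaussian} to $q_i/\sigma_i$, which makes both the noise and the error in round $i$ proportional to $\sigma_i$.

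The proof relies on each response being a sum of block contributions plus noise. The covariance characterization and the notion of pairwise concentration of \citet{SL23} apply to general mechanisms, and our argument does not replace them in that role.

\appendix

\section{Missing parts from Section~\ref{sec:guarantees}}\label{apd:range}

When the range is large and the noise is calibrated to the variance alone, a single element can move a response by much more than $\eta$, so a block need not stay hidden. We instead bound products over sample elements. In this appendix the analyst interacts with the Gaussian mechanism for an arbitrary $\eta>0$, all queries have variance at most $\sigma^2$, and
\[
\kappa\coloneqq\frac{k\sigma^2}{2n^2\eta^2}.
\]

\begin{lemma}[Product bound]\label{lem:product}
Let $\gamma\ge0$, and let $f:\cX\to[-\frac12,\frac12]$ be determined by the view. Suppose that $D[\ln(1\pm f)]\ge-\gamma$ for both signs and every view. Then for every $T\subseteq[n]$ of size $t\ge1$,
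\[
\E\Big[\prod_{j\in T}f(X_j)\Big]\le(\gamma+t\kappa)^t.
\]
\end{lemma}

\begin{proof}
Condition on the elements outside $T$, and share the noise among the elements of $T$. That is, let $\tau\coloneqq n\eta/\sqrt t$, take independent standard Gaussians $Z_{ij}$ for $i\in[k]$ and $j\in T$, and generate the responses as
\[
r_i=q_i^{\bar T}(S)+\frac1n\sum_{j\in T}Y_{ij},\qquad Y_{ij}\coloneqq q_i(X_j)+\tau Z_{ij}.
\]
This does not change the distribution of $(S,V)$. The query $q_i$ is now a function of the first $i-1$ rows of the array $Y$, and $f$ is a function of $Y$.

Let $\E_0$ denote expectation when $Y$ has iid $\mathcal N(0,\tau^2)$ entries. Given $X_j=x_j$ for $j\in T$, the density of $Y$ with respect to this reference distribution is $\prod_{j\in T}K_j(x_j)$, where
\[
K_j(x)\coloneqq\exp\Big(\frac1{\tau^2}\sum_{i=1}^k\Big(Y_{ij}q_i(x)-\frac{q_i(x)^2}{2}\Big)\Big).
\]
Integrating the rows of $Y$ from last to first shows that $\E_0[\prod_{j\in J}K_j(x_j)]=1$ for every $J\subseteq T$. Averaging over independent $x_j\sim D$ gives
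\begin{equation}\label{eq:one}
\E_0\Big[\prod_{j\in J}D[K_j]\Big]=1\qquad\text{for every }J\subseteq T.
\end{equation}

Since the queries are centered, $D[\ln K_j]=-\sum_iD[q_i^2]/(2\tau^2)\ge-t\kappa$ for every value of $Y$. With $s\coloneqq\gamma+t\kappa$, Jensen's inequality gives
\[
D[K_j]\pm D[fK_j]=D[(1\pm f)K_j]\ge\exp\big(D[\ln(1\pm f)]+D[\ln K_j]\big)\ge e^{-s}\ge1-s,
\]
so $|D[fK_j]|\le D[K_j]+s-1$. Consequently,
\[
\E\Big[\prod_{j\in T}f(X_j)\Big]
\by{a}{=}\E_0\Big[\prod_{j\in T}D[fK_j]\Big]
\by{b}{\le}\E_0\Big[\prod_{j\in T}\big(D[K_j]+s-1\big)\Big]
\by{c}{=}\sum_{J\subseteq T}(s-1)^{t-|J|}=s^t,
\]
where (a) uses the density of $Y$ and the independence of the $X_j$, (b) bounds each factor in absolute value, and (c) expands the product and applies~\eqref{eq:one}.
\end{proof}

\begin{theorem}[Effective sample size for any range]\label{thm:range}
Suppose that the queries are also $\Delta$-bounded. If a real number $m\in(0,n]$ satisfies $4km\sigma^2\le n^2\eta^2$, then for every $L>0$,
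\[
\Pr\Big[\max_{i\in[k]}|q_i(S)|>5\sigma\sqrt{\frac Lm}+\frac{3\Delta L}{m}\Big]\le6ke^{-L}.
\]
\end{theorem}

\begin{proof}
Fix $i$ and a sign, and let $q$ be $q_i$ or $-q_i$ accordingly. Set
\[
\theta\coloneqq\frac mn\le1,\qquad\frac1\lambda\coloneqq3\Delta+\sigma\sqrt{\frac{6m}{L}},\qquad g\coloneqq\lambda q,\qquad f\coloneqq\frac{e^{\theta g}-1}{\theta}.
\]
Since $|g|\le\frac13$, we have $g\le f\le g+g^2$, and hence $|f|\le\frac43|g|<\frac12$. The inequality $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$ now gives $\ln(1\pm f)\ge\pm g-3g^2$. Thus Lemma~\ref{lem:product} applies with $\gamma\coloneqq3\lambda^2\sigma^2$, and
\[
\E\big[e^{m\lambda q(S)}\big]=\E\Big[\prod_{j=1}^n\big(1+\theta f(X_j)\big)\Big]
\by{a}{\le}\sum_{t=0}^n\frac{m^t(\gamma+t\kappa)^t}{t!}
\by{b}{\le}e^{2m\gamma}\sum_{t=0}^\infty\Big(\frac{e^{2m\kappa}}{2}\Big)^t
\by{c}{\le}3e^{2m\gamma},
\]
where (a) expands the product and uses the lemma and $\binom nt\theta^t\le m^t/t!$, (b) uses $(2u)^t/t!\le e^{2u}$ for $u\ge0$, and (c) uses $m\kappa\le\frac18$ and $e^{1/4}/2<\frac23$. By Markov's inequality, except with probability $3e^{-L}$,
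\[
q(S)\le6\lambda\sigma^2+\frac{L}{m\lambda}\le2\sqrt6\,\sigma\sqrt{\frac Lm}+\frac{3\Delta L}{m}.
\]
A union bound over the $2k$ choices of $i$ and the sign completes the proof.
\end{proof}

\section{Relationship to the original statements}\label{apd:compare}

Theorems 5.1 and 5.3, and all numbers beginning with E, refer to the arXiv version of \citet{SL23}. Nothing in this appendix is used in the proofs above.

\subsection{Parameters}

\paragraph{The logarithm.}
Theorems 5.1 and 5.3 are written with $\ln\frac{k\sigma}{\delta\epsilon}$ and assume $\delta\le1/e$. Their exact versions, Theorems E.4 and E.10, have $\ln\frac{8k}{\delta}$ and $\ln\frac{2k}{\delta}$ and also assume $k\ge2n$. Our $L$ is always of the order of the latter two, and $L\le7\ln\frac{k\sigma}{\delta\epsilon}$ whenever $\epsilon\le\sigma\sqrt{k/\delta}$. The first form vanishes at $\epsilon=k\sigma/\delta$, and Example~\ref{ex:small} shows that it cannot be read literally there.

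\paragraph{Conditions in the original proof.}
Lemma E.3 assumes $n\ge9\Delta\sqrt{k\ln(1/\delta)}/\eta$. At the stated noise level this means $n=\Omega\big(\frac{\Delta^2}{\sigma^2}\sqrt k\ln\frac1\delta\big)$, which the hypothesis of Theorem E.4 does not imply when $\Delta\epsilon\gg\sigma^2$. Our Theorem~\ref{thm:range} shows that the conclusion holds nonetheless. Similarly, Lemma E.9 assumes $n\ge23\sigma\sqrt{k\ln(1/\delta)}/\eta$, which at the stated noise level is stronger than our condition $n\ge\sqrt k$.

\paragraph{Constants.}
Theorem E.4 takes $c=122^{1/4}$ and $n\ge\max\{9\Delta/\epsilon,89\sigma^2/\epsilon^2\}\sqrt k\,L$, and we recover these constants. The noise bound is $\eta\sqrt{2L}<\epsilon/2$. For $k\ge8$, Theorem~\ref{thm:range} with $m=\frac{11n}{4\sqrt k}$ gives $\max_i|q_i(S)|\le0.45\epsilon$ except with probability $3\delta/4$. For $2n\le k\le7$, the hypothesis forces $\Delta<\epsilon/2$.

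We do not recover the constant $32$ printed in Theorem E.10, but the last step of its proof requires $4\sqrt{976}\approx125$ in that place. For $c=244^{1/4}$ and $k\ge2$, applying Theorem~\ref{thm:effective} with $\sigma^2/2$ in place of $\sigma^2$ and $m=n\sqrt{2/k}$ shows that $C=108$ suffices in Theorem~\ref{thm:subgaussian}.

\subsection{Very small samples}

\begin{example}[The condition $n\ge\sqrt k$ cannot be dropped]\label{ex:small}
Let $n=\sigma=1$, so that $\eta=ck^{1/4}$, and let $k$ be large. Let $D$ be uniform on $\{\pm1\}^d$ with $d=\lfloor k/2\rfloor$. For $j\in[d]$ and $y\in\{\pm1\}^{j-1}$, consider the query
\[
g_{j,y}(x)\coloneqq\sqrt{j/2}\;x_j\,\one[(x_1,\dots,x_{j-1})=y].
\]
Its odd moments vanish. Since $j^p\le p!\binom{j+p-1}{p}\le p!\,2^{j+p-1}$, for $p\ge1$ its moment of order $2p$ is $2^{1-j}(j/2)^p\le p!$, which is at most that of a standard Gaussian. Hence the query is $1$-sub-Gaussian.

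An analyst who knows the first $j-1$ bits $y$ of $X_1$ asks $g_{j,y}$ a total of $\lceil8\eta^2(\ln k)/j\rceil$ times. The sign of the average response equals the $j$th bit except with probability $k^{-2}$. She thus learns $X_1$ with probability at least $1-1/k$, using $d+O(\sqrt k\ln^2k)<k$ queries. The last of these has true value $0$ and empirical value $\pm\sqrt{d/2}$, so the error is $\Omega(\sqrt k)$ with probability $1-o(1)$. Without the condition $n\ge\sqrt k$, Theorem~\ref{thm:subgaussian} with $\delta=1/e$ would promise an error of $O(k^{1/4}\sqrt{\ln k})$.

The same analyst refutes a literal reading of $\ln\frac{k\sigma}{\delta\epsilon}$ for bounded queries at $\delta=1/e$ and $\epsilon=ek$, where it would allow $n=1$. She takes $\Delta=2\epsilon$ and ends with $\Delta$ times the indicator of the point she has learned. This query has variance at most $\Delta^22^{-d}\le1$, and its response has error $(2-o(1))\epsilon$ with probability $1-o(1)$.
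\end{example}

\end{document}
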